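# Detecting Shared Rankings: Optimal Separation and Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the best-of-$K$ personalization model of Ma, Jiang, Zhao and Yu (2026), users form a cluster when their Lipschitz reward functions rank responses in the same way, and different clusters are separated in a winner distance. We ask how small this separation can be before the clusters become unrecoverable. Consider dimension $d$, anti-concentration exponent $\beta$, $T_0$ observations per user, and an unknown number of clusters with at least $s$ users each. We show that the minimax separation for exact recovery is, up to logarithmic factors,
$$
(sT_0)^{-\beta/(d+2)}\ \vee\ T_0^{-\beta/(2+\beta)}.
$$
For two users, testing whether they rank alike is therefore as hard as estimating their rankings, although testing whether their rewards are equal is polynomially easier. For large clusters, the required separation is polynomially smaller than previously known and eventually does not depend on the dimension. The upper bound is attained by a procedure that pools feedback before the clusters are known.

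## 1 Introduction

Best-of-$K$ selection returns the most rewarding of $K$ responses drawn from a fixed generator. The optimal choice depends on a user's reward function only through the ranking it induces. Users who agree on the ranking can thus share feedback even when they express it on very different scales. Related models appear in preference completion, where Katz-Samuels and Scott (2018) prove consistency under user-specific monotone transformations, and in latent order bandits, where the possible orders are known in advance (Carlsson et al., 2026).

Ma et al. (2026) study the case where the rankings are unknown and nonparametric. They compare two users through the total variation distance between the laws of their best-of-$\kappa$ choices. By estimating each reward function separately, they recover the clusters from $T_0$ observations per user when the separation exceeds $T_0^{-\beta/(d+2)}$, up to logarithmic factors. To our knowledge, this is the best available condition, and its necessity has not been examined.

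There are two reasons to suspect that less separation is enough. First, comparing two users is a testing problem, and nonparametric testing is usually easier than estimation (Ingster and Suslina, 2003). Second, a cluster holds much more data than any one member, although it is unclear how to use these data before the cluster is found. We show that the first gain does not occur and determine the size of the second. Our contributions are as follows.

(a) Section 2.2 gives a detection procedure that pools feedback across users. Theorem 1 shows that it recovers the clusters exactly at the separation in the abstract. It allows any number of clusters and user-specific reward scales, and it does not need to know the cluster sizes, $\beta$, or the candidate distribution.

(b) Theorem 2 gives matching lower bounds for every $d$, $\beta$ and $s$. The main construction hides the disagreement between two rankings on disconnected components of their level sets.

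(c) Section 2.4 shows that agreement of rankings is polynomially harder to test than equality of rewards, in the same distance.

**Notation.** We write $[m]=\{1,\dots,m\}$, $a\vee b$ for the maximum, $a\wedge b$ for the minimum, and $\triangle$ for symmetric difference. The closed Euclidean ball is $B(x,v)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the model parameters $(d,\beta,L,A,\underline c)$ below. The symbol $\asymp_{\log}$ also hides powers of $\log(mT_0)$.

## 2 Cluster Detection

We state the problem in Section 2.1, describe the procedure in Section 2.2, and give the matching bounds in Section 2.3. Section 2.4 compares shared rankings with shared rewards. All proofs are in the appendices.

### 2.1 Settings

Let $P$ be a distribution on a compact set $\mathcal X\subseteq[0,1]^d$. Each of $m\ge2$ users explores for $T_0$ rounds, choosing uniformly among $K$ candidates drawn from $P$. We observe pairs $(X_{i,t},Y_{i,t})$, $i\in[m]$, $t\in[T_0]$, which we take to be independent, with
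$$
X_{i,t}\sim P,\qquad Y_{i,t}\in[0,1],\qquad \mathbb E[Y_{i,t}\mid X_{i,t}]=f_i(X_{i,t}).
$$
We use the conditions of Ma et al. (2026, Proposition 1), with a rescaled domain and one exponent $\beta\in(0,1]$ for all users.

**Assumption 1.** $P(B(x,v))\ge\underline c\,v^d$ for all $x\in\mathcal X$ and $v\in(0,1]$.

**Assumption 2.** Each $f_i:\mathcal X\to[0,1]$ is $L$-Lipschitz and satisfies $P\{y<f_i(X)\le y+b\}\le Ab^\beta$ for all $y\in\mathbb R$ and $b>0$.

The rank function $U_i(x)=P\{f_i(X)\le f_i(x)\}$ is continuous, and $U_i(X)$ is uniform on $[0,1]$. The best of $\kappa$ candidates for user $i$ has density $\kappa U_i^{\kappa-1}$ with respect to $P$. The winner distance of Ma et al. (2026) and its multiscale version are
$$
D_{ij,\kappa}=\frac\kappa2\int\big|U_i^{\kappa-1}-U_j^{\kappa-1}\big|\,dP,
\qquad
\xi_{ij}=\sup_{\kappa\ge2}\frac{D_{ij,\kappa}}{\kappa}.
$$
Thus $\xi_{ij}=0$ exactly when $U_i=U_j$ on $\mathcal X$. The classes of this equivalence relation form the partition $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_r\}$, with sizes $s_u=|\mathcal C_u|$. The number $r\ge1$ is unknown.

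Let $\mathcal F(s,\rho)$ consist of the instances that satisfy Assumptions 1 and 2, have $s_u\ge s$ for all $u$, and have $\xi_{ij}\ge\rho$ for all users in different clusters. Define
$$
\mathcal E(s,\rho)=\inf_{\widehat{\mathcal C}}\sup_{\mathcal F(s,\rho)}\mathbb P(\widehat{\mathcal C}\ne\mathcal C),
\qquad
\rho^*=\inf\{\rho>0:\mathcal E(s,\rho)\le1/10\}.
$$

### 2.2 Methodology

Pooling users from one cluster gives a good estimate of their ranking. However, a single user cannot search all $2^m$ pools without overfitting. We therefore keep weights on the pools, let each user choose among polynomially many random ones, and update the weights for the users who follow.

The inputs are a threshold $\rho$ and a confidence level $\delta\in(0,1)$. Set
$$
\ell=4+\log\frac{mT_0}{\delta},\quad \tau_0=\lceil\log m\rceil,\quad n=\Big\lfloor\frac{T_0}{3\tau_0}\Big\rfloor,\quad \Lambda=2e^{6\ell},\quad N=\lceil mn\Lambda\rceil .
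$$
A *score* is a measurable function $h:\mathcal X\to\mathbb R$. It orders points by their values, with ties broken lexicographically in $x$. For a block of $n$ observations, $I_k(h)\subseteq[n]$ denotes the indices of the $k$ highest covariates.

Initialize the neighborhoods as $\mathcal N_j=[m]$ for all $j$. The procedure makes $\tau_0$ passes. Each pass uses three fresh blocks of $n$ observations per user, called training, validation and reference, and has four steps.

**Step 1: Pooled scores.** For each nonempty $S\subseteq[m]$, put $v=\{\ell/(n|S|)\}^{1/(d+2)}$. Let $\widehat f_S(x)$ average the training rewards of users in $S$ whose covariates lie within sup-norm distance $2v$ of the grid point $v\lfloor x/v\rfloor$. An empty average is zero.

**Step 2: Initial weights.** Choose $j$ uniformly from $[m]$, then $q$ uniformly from $\{1,\dots,|\mathcal N_j|\}$, and then a uniform $q$-element subset of $\mathcal N_j$. Let $W_0$ be the law of this subset.

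**Step 3: Selection and reweighting.** For $i=1,\dots,m$, do the following.

- Let $V_{ik}(S)$ be the sum of the rewards indexed by $I_k(\widehat f_S)$ in the validation block of user $i$.
- Draw $N$ independent subsets with probabilities proportional to $W_{i-1}$. For each $k\in[n]$, let $S_{ik}$ be a draw that maximizes $V_{ik}$.
- Set $W_i(S)=\Lambda W_{i-1}(S)$ if $V_{ik}(S)>V_{ik}(S_{ik})$ for some $k$. Otherwise set $W_i(S)=W_{i-1}(S)$.

**Step 4: New neighborhoods.** On the reference block of user 1, compute
$$
\widehat\Delta_{ij}=\max_{k\in[n]}\frac1n\big|I_k(\widehat f_{S_{ik}})\,\triangle\, I_k(\widehat f_{S_{jk}})\big|,
\qquad \mathcal N_j=\{i:\widehat\Delta_{ij}\le\rho/2\}.
$$

After the last pass, $\widehat{\mathcal C}$ consists of the connected components of the graph that joins each $j$ to $\mathcal N_j$.

A user who selects a poor score greatly increases the weight of the good pools in that user's cluster. The total weight hardly grows, so this cannot happen often. Cleaner neighborhoods then give the good pools more initial weight in the next pass. We show that the number of users who select poorly falls by a factor of three in each pass.

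### 2.3 Theoretical Results

We first give the guarantee for the procedure and then the lower bounds.

**Theorem 1 (Upper bound).** There is a constant $C=C(d,\beta,L,A,\underline c)$ such that, if $\rho\in(0,1]$ and
$$
\rho\ \ge\ C\left\{\Big(\frac{\ell^2}{sT_0}\Big)^{\frac{\beta}{d+2}}\vee\Big(\frac{\ell^2}{T_0}\Big)^{\frac{\beta}{2+\beta}}\right\},
$$
then the procedure satisfies $\mathbb P(\widehat{\mathcal C}=\mathcal C)\ge1-\delta$ on every instance in $\mathcal F(s,\rho)$.

**Theorem 2 (Lower bound).** Let $L\ge2$, $A\ge120d$, $\underline c\le d^{-d/2}$ and $m\ge2s$. There are $c,n_0>0$, depending only on $d$ and $\beta$, such that $\mathcal E(s,\rho)\ge1/4$ in each of the following cases:

(a) $sT_0\ge n_0$ and $\rho\le c\,(sT_0)^{-\beta/(d+2)}\log^{-5/2}(sT_0)$;

(b) $m\ge3$ and $\rho\le c\,T_0^{-\beta/(2+\beta)}$.

Both bounds hold with $P$ uniform on $[0,1]^d$ and Bernoulli rewards. Part (a) holds even under the stronger separation $D_{ij,2}/2\ge\rho$.

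When $m=2$ we have $s=1$, and the rate in (a) dominates that in (b) up to logarithms. Also $\rho^*\le1/2$, because $\xi_{ij}\le1/2$ always. The two theorems therefore give the following.

**Corollary 1 (Minimax separation).** Under the conditions on $L,A,\underline c$ and $m$ in Theorem 2, for all $T_0\ge n_0$,
$$
\rho^*\asymp_{\log}(sT_0)^{-\frac{\beta}{d+2}}\vee T_0^{-\frac{\beta}{2+\beta}}.
$$

There is a phase transition at $s\asymp T_0^{(d-\beta)/(2+\beta)}$.

- **Small clusters.** The boundary is the rate for estimating a ranking from the $sT_0$ observations of a whole cluster. At $s=1$, the condition of Ma et al. (2026) is optimal up to logarithms. For larger $s$, it can be weakened by the factor $s^{\beta/(d+2)}$.
- **Large clusters.** The remaining difficulty is to assign each user to a ranking, and the exponent does not involve $d$.

Equivalently, separation $\rho$ calls for $s^{-1}\rho^{-(d+2)/\beta}\vee\rho^{-(2+\beta)/\beta}$ rounds per user, up to logarithms. The dimension-dependent cost is shared among the members of a cluster.

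Adaptive exploration does not change these rates for fixed $K$. On the Bernoulli instances, any nonanticipating joint policy can be simulated by revealing independent rewards for all $K$ candidates. Theorem 2 thus applies to every such policy with $KT_0$ in place of $T_0$.

We next relate the arguments to earlier work. Juditsky and Nemirovski (2002) show that testing monotonicity of a univariate signal is essentially as hard as estimating it, which anticipates the case $d=\beta=1$ of Theorem 2(a). Like that work and Lepski et al. (1999), we use priors with nearly equal moments. The difficulty here is that, under the null, two $d$-variate functions must have exactly the same level sets, and the link between them is only univariate. We build many small peaks of random heights. Under the null, all peaks use the same oscillating link. Under the alternative, the oscillation is reversed on half of them. Detecting the reversal amounts to reading the parity of a binomial height, which the classical finite-difference identity shows to be nearly invisible.

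The upper bound borrows the potential argument for multiplicative weights (Littlestone and Warmuth, 1994) and evaluates a score through its top sets, as in Clémençon and Vayatis (2007). That a task needs few observations to choose among already estimated models is familiar from mixed linear regression (Kong et al., 2020). There, as in the clustering of regression curves by Vogt and Linton (2020), the members of a cluster share one regression function.

### 2.4 Shared Rankings versus Shared Rewards

If users in one cluster had identical rewards, the standard quadratic test (Ingster and Suslina, 2003) would apply. We record what it gives in winner distance.

**Proposition 1.** Let $m=2$, $T_0\ge2$, let $P$ be uniform on $[0,1]^d$, and let Assumption 2 hold. For a sufficiently large constant $C$, there is a test of $f_1=f_2$ against $D_{12,2}\ge CT_0^{-2\beta/(d+4)}$ with both error probabilities at most $1/10$.

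Fix the alternative $D_{12,2}\ge\rho$. Under the null of equal rewards, order $\rho^{-(d+4)/(2\beta)}$ observations suffice. Under the null of equal rankings, Theorem 2(a) shows that order $\rho^{-(d+2)/\beta}$ are necessary, up to logarithms. Allowing user-specific reward scales thus multiplies the sample size by at least $\rho^{-d/(2\beta)}$, again up to logarithms.

## 3 Conclusion and Discussion

We have determined, up to logarithmic factors, the winner-distance separation needed to recover clusters of users who share a ranking. Testing brings no polynomial gain over estimation. Pooling does, and its full benefit is available before the clusters are known.

Several questions remain. Our procedure keeps a weight for every subset of users, and we do not know whether the boundary can be attained in polynomial time. Theorem 2(a) uses the fact that the number of clusters is unknown, so the boundary may differ when it is known. Finally, for clusters of very unequal sizes, one could seek a separate boundary for each pair.

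## References

Carlsson, E., Mwai, N. and Johansson, F. D. (2026). Latent order bandits. arXiv:2605.07304.

Clémençon, S. and Vayatis, N. (2007). Ranking the best instances. *Journal of Machine Learning Research*, 8.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30.

Katz-Samuels, J. and Scott, C. (2018). Nonparametric preference completion. *AISTATS*. arXiv:1705.08621.

Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*. arXiv:2002.08936.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.

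Ma, Y., Jiang, F., Zhao, Z. and Yu, Y. (2026). Black-box test-time personalization: Optimality and collaboration. arXiv:2611.40278.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.

Vogt, M. and Linton, O. (2020). Multiscale clustering of nonparametric regression curves. *Journal of Econometrics*, 216. arXiv:1903.01459.

## Appendix A. Proof of Theorem 1

Since $\rho\le1$, taking $C$ large makes $\ell^2/T_0$ as small as we wish. As $\tau_0\le\ell$, we then have $n\ge T_0/(6\ell)$, so $\ell/n$ is also as small as we wish. Put $\eta=\sqrt{5\ell/n}$. We repeatedly use the following consequence of Assumption 2:
$$
U_i(x)>U_i(x')\quad\Longrightarrow\quad f_i(x)-f_i(x')\ge\Big(\frac{U_i(x)-U_i(x')}{A}\Big)^{1/\beta}. \tag{1}
$$

### A.1 Top Sets

For a score $h$, let $R_h(x)$ be the $P$-mass of the points that are not above $x$ in its order. By Assumption 2, $P$ has no atoms. Hence $\mathbb E R_h(X)^k$, the probability that the first of $k+1$ independent draws is the highest, equals $1/(k+1)$. So $R_h(X)$ is uniform, and $G_h(t)=\{R_h>1-t\}$ is an upper set of mass $t$. Note that $R_{f_i}=U_i$. Define
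$$
\operatorname{dis}_k(h,h')=P\big(G_h(k/n)\triangle G_{h'}(k/n)\big),\qquad \Delta_{ij}=\max_{k\in[n]}\operatorname{dis}_k(f_i,f_j).
$$
By Fubini's theorem,
$$
\frac{D_{ij,\kappa}}\kappa=\frac12\int_0^1(\kappa-1)(1-t)^{\kappa-2}\,P\big(G_{f_i}(t)\triangle G_{f_j}(t)\big)\,dt .
$$
Rounding $t$ up to a multiple of $1/n$ changes the probability by at most $2/n$. Therefore
$$
\Delta_{ij}=0\ \text{ within a cluster},\qquad \Delta_{ij}\ge2\rho-2/n\ \text{ between clusters}. \tag{2}
$$

**Lemma 1.** Fix scores $h,h'$ and $k\in[n]$. On a fresh block, with probability at least $1-6e^{-10\ell}$,
$$
\Big|\tfrac1n|I_k(h)\triangle I_k(h')|-\operatorname{dis}_k(h,h')\Big|\le3\eta .
$$

*Proof.* By Hoeffding's inequality, with this probability the empirical masses of $G_h(k/n)$, $G_{h'}(k/n)$ and their symmetric difference are within $\eta$ of their $P$-masses. The sets $I_k(h)$ and $\{a:X_a\in G_h(k/n)\}$ are upper sets for the same order. They are therefore nested and differ in at most $n\eta$ indices. The same holds for $h'$. ∎

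### A.2 Pooled Scores

Fix a cluster $\mathcal C_u$ with rank function $U$. Put $w=C_1\{\ell/(sn)\}^{\beta/(d+2)}$. Call a score $h$ *faithful* to the cluster if
$$
U(x)>U(x')+w\quad\Longrightarrow\quad h(x)>h(x').
$$
For such a score, $|R_h-U|\le w$. Hence $\operatorname{dis}_k(h,f_i)\le2w$ for all $k$ and all $i\in\mathcal C_u$.

**Lemma 2.** Let $C_1$ be sufficiently large. For each fixed $S\subseteq\mathcal C_u$ with $|S|\ge s/4$, the score $\widehat f_S$ is faithful with probability at least $1-e^{-2\ell}$.

*Proof.* Let $\bar f=|S|^{-1}\sum_{i\in S}f_i$, and let $v$ be the bandwidth in Step 1. The box $Q$ used at $x$ contains $B(x,v)$ and is contained in $B(x,3\sqrt d\,v)$. At most $(2/v)^d\le2^de^\ell$ boxes are used.

Fix one of them. Let $p=P(Q)\ge\underline c\,v^d$ and $\mu_Q=p^{-1}\int_Q\bar f\,dP$. The sum of $(Y-\mu_Q)1\{X\in Q\}$ over the pooled training data has mean zero, independent summands bounded by one, and variance at most $n|S|p$. Moreover, $n|S|p\ge\underline c\,\ell/v^2$ is a large multiple of $\ell$.

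By Bernstein's inequality and a union bound, with probability at least $1-e^{-2\ell}$, every box contains at least $n|S|p/2$ observations and has a sum of absolute value $\lesssim\sqrt{n|S|p\ell}$. On this event,
$$
|\widehat f_S(x)-\mu_Q|\lesssim\sqrt{\ell/(n|S|p)}\lesssim v.
$$
The Lipschitz condition then gives $\sup_{\mathcal X}|\widehat f_S-\bar f|\le C'v$ for a constant $C'$.

Averaging (1) over $i\in S$ shows that $U(x)-U(x')>A(2C'v)^\beta$ implies $\bar f(x)-\bar f(x')>2C'v$. Finally, $A(2C'v)^\beta\le w$ when $C_1$ is large. ∎

### A.3 Comparing Two Scores

Set
$$
\gamma=32(w+2\eta)+C_2(\ell/n)^{\beta/(2+\beta)}.
$$
The next lemma needs no upper bound on the slope of a user's reward as a function of rank.

**Lemma 3.** Let $C_2$ be sufficiently large. Fix $i\in\mathcal C_u$, $k\in[n]$, a score $h^\circ$ faithful to $\mathcal C_u$, and a score $h$ with $\operatorname{dis}_k(h,f_i)>\gamma$. On a fresh block of user $i$, with probability at least $1-9e^{-10\ell}$,
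$$
\sum_{a\in I_k(h^\circ)}Y_a>\sum_{a\in I_k(h)}Y_a .
$$

*Proof.* The sets $J^+=I_k(h^\circ)\setminus I_k(h)$ and $J^-=I_k(h)\setminus I_k(h^\circ)$ have a common size $q=n\mu$. We work on two events for the covariates.

The first is the event of Lemma 1. It gives $2\mu\ge\gamma-2w-3\eta$, so $\mu\ge\gamma/4\ge8(w+2\eta)$. The second is that the empirical distribution function of the $U(X_a)$ is uniformly within $\eta$ of the uniform one. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), it fails with probability at most $2e^{-2n\eta^2}=2e^{-10\ell}$.

Let $t=\min_{a\in J^+}U(X_a)$. The score $h^\circ$ places $J^-$ below $J^+$, so faithfulness gives $U(X_b)\le t+w$ for all $b\in J^-$. The interval $[t,t+w+\mu/8]$ contains at most $n(w+\mu/8+2\eta)\le q/4$ of the sample ranks. Let $\Omega$ be the oscillation of $f_i$ on $\{t\le U\le t+w\}$, and pair $J^+$ with $J^-$ arbitrarily.

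At least $3q/4$ pairs $(a,b)$ have $U(X_a)>t+w+\mu/8$ and $U(X_b)<t$. For these pairs, (1) gives
$$
f_i(X_a)-f_i(X_b)\ge\Omega+\{\mu/(8A)\}^{1/\beta}.
$$
For any other pair, either $U(X_a)>U(X_b)$ and the difference is positive, or both ranks lie in $[t,t+w]$ and the difference is at least $-\Omega$. The differences therefore sum to at least $z=\frac{3q}4\{\mu/(8A)\}^{1/\beta}$.

Given the covariates, apply Hoeffding's inequality to the $2q$ rewards. The conclusion fails with probability at most
$$
e^{-z^2/q}=\exp\Big\{-\tfrac9{16}(8A)^{-2/\beta}\,n\mu^{(2+\beta)/\beta}\Big\}\le e^{-10\ell},
$$
by $\mu\ge\gamma/4$ and the choice of $C_2$. ∎

### A.4 One Pass

Choose $C$ in Theorem 1 so large that
$$
2\gamma+3\eta+2/n\le\rho/2. \tag{3}
$$
Call user $i$ *accurate* in a pass if $\operatorname{dis}_k(\widehat f_{S_{ik}},f_i)\le\gamma$ for every $k$. Let $b_u$ be the number of inaccurate users in $\mathcal C_u$.

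**Lemma 4.** Condition on the earlier passes. Suppose that, for each $u$, some current neighborhood $\mathcal N_{j_u}$ contains at least half of $\mathcal C_u$ and exactly $M_u$ other users. With probability at least $1-6e^{-\ell}$, the following hold.

(i) $b_u\le(s_u\wedge M_u)/3$ for every $u$.

(ii) For accurate users $i,j$, we have $\widehat\Delta_{ij}\le\rho/2$ if they share a cluster, and $\widehat\Delta_{ij}>\rho$ otherwise.

*Proof.* We bound the weight of the good pools from below and the total weight from above.

*Initial weight of the good pools.* Let $q_u=\lceil s_u/4\rceil$ and $p_u=|\mathcal N_{j_u}\cap\mathcal C_u|\ge q_u$. The $q_u$-element subsets of $\mathcal C_u$ have $W_0$-mass at least $m^{-2}e^{-E_u}$, where
$$
E_u=\sum_{a=0}^{q_u-1}\log\Big(1+\frac{M_u}{p_u-a}\Big).
$$
Each term is at most $\log m$. Since $p_u-a\ge s_u/4$, each is also at most $4M_u/s_u$. Using $q_u\le s_u$ and $\ell\ge4\vee\log m$, we obtain
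$$
E_u\le\ell\,(s_u\wedge M_u). \tag{4}
$$
Let $\mathcal G_u$ consist of those $q_u$-element subsets of $\mathcal C_u$ whose scores are faithful. The training data are independent of $W_0$. By Lemma 2 and Markov's inequality, outside an event of probability $2me^{-2\ell}\le e^{-\ell}$,
$$
W_0(\mathcal G_u)\ge e^{-E_u}/(2m^2)\ge e^{-E_u-2\ell}\qquad\text{for all }u. \tag{5}
$$

*Total weight.* Write $|W_i|=\sum_SW_i(S)$. Condition on all the data and on the draws of users before $i$. By exchangeability, an additional draw strictly beats all $N$ draws of user $i$ at a given $k$ with probability at most $1/(N+1)$. The conditional mean of $|W_i|$ is thus at most
$$
|W_{i-1}|\Big(1+\frac{\Lambda n}{N+1}\Big)\le|W_{i-1}|\Big(1+\frac1m\Big).
$$
Hence $\mathbb E|W_m|\le e$. Outside an event of probability $3e^{-\ell}$,
$$
|W_m|\le e^\ell. \tag{6}
$$

*Effect of an inaccurate user.* Fix $i\in\mathcal C_u$. Condition on the training data, on $W_{i-1}$, and on the $N$ draws of user $i$. These are jointly independent of that user's validation block.

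Consider a draw $S$ and an index $k$ with $\operatorname{dis}_k(\widehat f_S,f_i)>\gamma$. By Lemma 3 and Markov's inequality, except with probability $18e^{-10\ell}$, the pools $S^\circ\in\mathcal G_u$ with $V_{ik}(S^\circ)>V_{ik}(S)$ carry at least half of $W_{i-1}(\mathcal G_u)$. There are $mnN\le e^{8\ell}$ choices of user, index and draw. So this holds for all of them outside an event of probability $18e^{-2\ell}\le e^{-\ell}$.

If user $i$ is inaccurate, then some $S_{ik}$ is such a draw. At least half the weight of $\mathcal G_u$ is then multiplied by $\Lambda$, and
$$
W_i(\mathcal G_u)\ge e^{6\ell}\,W_{i-1}(\mathcal G_u).
$$
Weights never decrease. Combining this with (5) and (6) yields $6\ell b_u\le3\ell+E_u$. If $b_u\ge1$, it follows that $3\ell b_u\le E_u$. Together with (4), this proves (i).

*Estimated distances.* The selected scores are independent of the reference block. By Lemma 1, outside an event of probability $6m^2ne^{-10\ell}\le e^{-\ell}$, all accurate users $i,j$ satisfy $|\widehat\Delta_{ij}-\Delta_{ij}|\le2\gamma+3\eta$. Now (2) and (3) give (ii). ∎

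### A.5 Completion of the Proof

The hypothesis of Lemma 4 holds before the first pass. Suppose its conclusions hold in some pass. By (i), at least two thirds of each cluster is accurate. Choose an accurate user $j_u$ in each cluster.

By (ii), the new neighborhood $\mathcal N_{j_u}$ contains every accurate member of $\mathcal C_u$ and no other accurate user. Since $\widehat\Delta$ satisfies the triangle inequality, (ii) also shows that these $r$ neighborhoods are disjoint. The hypothesis of Lemma 4 therefore holds for the next pass, with $\sum_uM_u\le\sum_ub_u$.

By (i) and induction, at most $m3^{-\tau}$ users are inaccurate in pass $\tau$. Since $3^{\tau_0}>m$, every user is accurate in the last pass, and (ii) gives $\widehat{\mathcal C}=\mathcal C$. The total failure probability is at most $6\tau_0e^{-\ell}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

Auxiliary symbols are defined afresh in this appendix. Let $P$ be uniform on $[0,1]^d$, which satisfies Assumption 1 with $\underline c=d^{-d/2}$, and let the rewards be Bernoulli. For functions $f,g$ with rank functions $U_f,U_g$, write $D_2(f,g)=\int|U_f-U_g|\,dP$.

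### B.1 Construction for Part (a)

Let $h=2^{-a}$ be the largest power of $1/2$ with $3sT_0h^{d+2}\le1$. Set
$$
w=2^{1-\lceil a\beta\rceil},\qquad \lambda=\frac h{36},\qquad N=\Big\lceil(d+1)\log\frac1h\Big\rceil,\qquad \varepsilon=\frac1{eN(N+1)} .
$$
Then $w\ge2h$ and $h^\beta\le w\le2h^\beta$. Take $n_0$ large enough that $w\le1/8$.

**The function $f$.** Put $b_l=1/4+lw/2$. For $l=0,\dots,1/(2w)-1$, let *slab* $l$ be $\{2lw\le x_1\le(2l+1)w\}$ and *ramp* $l$ be $\{(2l+1)w\le x_1\le(2l+2)w\}$. On ramp $l$, let $f$ increase linearly in $x_1$ from $b_l$ to $b_{l+1}$.

Tile each slab by $wh^{-d}$ cubes of side $h$. This number is even. Give each cube $Q$ an independent variable $B_Q\sim\operatorname{Bin}(N,1/2)$, and put $\theta_Q=\varepsilon B_Q\in[0,1]$. On a cube $Q$ of slab $l$ with center $x_Q$, define
$$
t(x)=8\Big(1-\frac{2\|x-x_Q\|_\infty}h\Big),\qquad f(x)=b_l+\lambda\big\{t(x)+\theta_Q\,(t(x)\wedge1)\big\}.
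$$
For a uniform point of $Q$, the variable $t$ has density $\frac d8(1-t/8)^{d-1}$ on $[0,8]$. This density is at most $d/8$, and it is at least $c_d:=4^{1-d}/8$ on $[0,6]$.

**The link.** Let $\omega(u)=\sin^{N+1}(u)\,1\{0\le u\le\pi\}$. This function is $N$ times continuously differentiable. Leibniz's rule gives $|\omega^{(j)}|\le(N+1)^j$ for $0\le j\le N$. Define
$$
\psi_0(u)=\frac\varepsilon{10}\,\omega(u-2)\sin\frac{\pi u}\varepsilon,
\qquad
\psi(y)=\lambda\sum_l\psi_0\Big(\frac{y-b_l}\lambda\Big).
$$
The summands are supported on the disjoint windows $H_l=[b_l+2\lambda,\ b_l+(2+\pi)\lambda]$, and $|\psi'|\le(1+\pi)/10<1/2$. Hence the maps $y\mapsto y\pm\psi(y)$ have slopes in $[1/2,3/2]$ and send each window onto itself.

**The functions $g_0,g_1$.** Declare a fixed half of the cubes in each slab to be *flipped*. Let $\sigma=-1$ on the flipped cubes and $\sigma=1$ elsewhere. Put
$$
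g_0=f+\psi(f),\qquad g_1=f+\sigma\psi(f).
$$

**Lemma 5.** For every value of the variables $B_Q$, the following hold.

(i) The functions $f,g_0,g_1$ satisfy Assumption 2 with $L=2$ and $A=120d$.

(ii) $D_2(f,g_0)=0$ and $D_2(f,g_1)\ge c'wN^{-5/2}$, where $c'>0$ depends only on $d$.

(iii) Each of $f,g_0,g_1$ has $D_2$-distance at least $1/4$ from $x\mapsto1-x_1$.

*Proof.* (i) On the boundary of a cube in slab $l$, we have $f=b_l$ and $\psi(f)=0$. All three functions are thus continuous. The slope of $f$ is $1/2$ on ramps and at most $32\lambda/h<1$ on cubes. So $f$ is 1-Lipschitz, and $g_0,g_1$ are $3/2$-Lipschitz. All values lie in $[1/4,1/2]$.

The ramps contribute a density of at most 2 to the law of $f(X)$. Slab $l$ contributes mass $w$ on $[b_l,b_l+h/4]$, with density at most $wd/(8\lambda)=4.5dw/h$. Consider an interval of length $b\le1$. If $b\le w$, it meets at most three of these ranges, and each contributes at most
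$$
w\,\{1\wedge(4.5db/h)\}\le4.5dw(b/h)^\beta\le9db^\beta .
$$
If $b>w$, it meets at most $4b/w$ ranges, which together contribute at most $4b$. So $f$ satisfies the anti-concentration bound with constant $29d$; the case $b>1$ is trivial. If $g_0$ or $g_1$ lies in an interval of length $b$, then $f$ lies in one of two intervals of length at most $2b$. The constant $116d$ therefore suffices for both.

(ii) The function $g_0$ is a strictly increasing transform of $f$, so $D_2(f,g_0)=0$. Let $F$ and $G$ be the distribution functions of $f(X)$ and $g_1(X)$, and put $\nu=c_dw/(2\lambda)$.

In a cube of slab $l$, the values $f\in H_l$ occur where $t\in[1,6]$, and there $f=b_l+\lambda(t+\theta_Q)$. The flipped cubes and the unflipped cubes thus each contribute density at least $\nu$ to the law of $f(X)$ on $H_l$. Consequently, $g_1(X)$ has density at least $2\nu/3$ on $H_l$. It follows that
$$
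\begin{aligned}
D_2(f,g_1)&\ge\nu\sum_l\int_{H_l}\Big(|F(y)-G(y+\psi(y))|+|F(y)-G(y-\psi(y))|\Big)\,dy\\
&\ge\frac{4\nu^2}3\sum_l\int_{H_l}|\psi(y)|\,dy
=\frac{c_d^2\,w}6\int|\psi_0(u)|\,du .
\end{aligned}
$$
We have $\omega\ge1/2$ within distance $(N+1)^{-1/2}$ of $\pi/2$. An interval of length $2(N+1)^{-1/2}$ contains at least $(N+1)^{-1/2}/\varepsilon$ full periods of $|\sin(\pi u/\varepsilon)|$. Hence $\int|\psi_0|\gtrsim\varepsilon N^{-1/2}\gtrsim N^{-5/2}$.

(iii) On slab $l$ and ramp $l$, each function takes values in $[b_l,b_{l+1}]$. Its rank function is therefore within $2w$ of $x_1$. The distance in question is at least $\int_0^1|1-2x_1|\,dx_1-2w\ge1/4$. ∎

**The two priors.** Put $m_0=m$ if $m<3s$, and $m_0=2s$ otherwise. Under prior $j\in\{0,1\}$:

- users $1,\dots,s$ have reward function $g_j$;
- users $s+1,\dots,m_0$ have reward function $f$;
- the remaining users, of whom there are none or at least $s$, have reward function $1-x_1$.

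By Lemma 5, the first $m_0$ users form one cluster under prior 0 and two clusters under prior 1. Moreover, $w\asymp(sT_0)^{-\beta/(d+2)}$ and $N\asymp\log(sT_0)$. For $c$ small enough, both priors are thus supported on $\mathcal F(s,\rho)$, with the separation holding already at $\kappa=2$.

### B.2 Indistinguishability

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under the two priors.

**Lemma 6.** $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le4h$.

*Proof.* Condition on all covariates, whose law is the same under both priors. The rewards of the first $m_0$ users in different cubes are independent. Only their rewards in flipped cubes have different laws under the two priors. It suffices to bound the expected total variation for one flipped cube and sum the bounds.

Fix such a cube, with base level $b\in[1/4,1/2]$, binomial variable $B$, and $\theta=\varepsilon B$. Suppose it contains $M$ observations of the first $m_0$ users, and write $t_a=t(X_a)$ for $a\in[M]$. Since $\psi_0$ vanishes on $(-\infty,2]$, for every $t\in[0,8]$ we have
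$$
\psi_0\big(t+\theta(t\wedge1)\big)=\psi_0(t+\theta)=(-1)^B\,\frac\varepsilon{10}\,\omega(t+\theta-2)\sin\frac{\pi t}\varepsilon .
$$
For $\theta\in[0,1]$ and $\tau=\pm1$, define
$$
\phi_a(\theta,\tau)=\frac\lambda{\sqrt{b(1-b)}}\Big\{t_a+\theta(t_a\wedge1)+\tau\,\alpha_a\,\omega(t_a+\theta-2)\Big\}.
$$
Here $\alpha_a=\frac\varepsilon{10}\sin(\pi t_a/\varepsilon)$ for observations of the first $s$ users, and $\alpha_a=0$ otherwise. Under prior $j$, given $B$, the mean of $Y_a$ is
$$
b+\sqrt{b(1-b)}\ \phi_a\big(\varepsilon B,(-1)^{B+j}\big).
$$
Since $b(1-b)\ge3/16$ and $\lambda=h/36$,
$$
|\partial_\theta^{\,p}\phi_a(\theta,\tau)|\le h(N+1)^p,\qquad 0\le p\le N. \tag{7}
$$

Take independent Bernoulli$(b)$ rewards as the reference law. Under it, the variables $Z_a=(Y_a-b)/\sqrt{b(1-b)}$ are independent with mean zero and variance one. The likelihood ratio at $(\theta,\tau)$ is
$$
\prod_{a\in[M]}\{1+\phi_a(\theta,\tau)Z_a\}=\sum_{S\subseteq[M]}\Phi_S(\theta,\tau)\prod_{a\in S}Z_a,
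\qquad \Phi_S=\prod_{a\in S}\phi_a .
$$
By orthonormality, the squared $L^2$ distance between the two mixed likelihood ratios is
$$
\chi=\sum_{S\ne\varnothing}\Big(\mathbb E\big[(-1)^B\{\Phi_S(\varepsilon B,1)-\Phi_S(\varepsilon B,-1)\}\big]\Big)^2 .
$$

For any $\Phi\in C^N[0,1]$, the quantity $\mathbb E[(-1)^B\Phi(\varepsilon B)]$ equals $(-2)^{-N}$ times the $N$th forward difference of $\Phi$ at zero with step $\varepsilon$. Its absolute value is therefore at most $(\varepsilon/2)^N\|\Phi^{(N)}\|_\infty$. For $|S|=k$, (7) and Leibniz's rule give $|\partial_\theta^N\Phi_S|\le h^k\{k(N+1)\}^N$. Hence
$$
\chi\le4\Big(\frac{\varepsilon(N+1)}2\Big)^{2N}\sum_{k\ge1}\binom Mk h^{2k}k^{2N}.
$$

The count $M$ is binomial with mean at most $3sT_0h^d\le h^{-2}$, so $\mathbb E\binom Mk\le h^{-2k}/k!$. Also $k^{2N}\le(2N)!\,e^k\le(2N)^{2N}e^k$. Averaging over the covariates gives
$$
\mathbb E\chi\le4e^e\{\varepsilon N(N+1)\}^{2N}=4e^e\,e^{-2N}.
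$$
The expected total variation for the cube is at most $\frac12\sqrt{\mathbb E\chi}\le4e^{-N}$. There are at most $h^{-d}$ flipped cubes, and $e^{-N}\le h^{d+1}$. ∎

The true partition is fixed under each prior and differs between them. Since $h\le1/16$, Lemma 6 shows that any procedure errs with probability at least $(1-4h)/2\ge1/4$ under one of the priors. This proves part (a).

### B.3 Proof of Part (b)

Put $w=\frac14T_0^{-\beta/(2+\beta)}$ and $\varepsilon=w^{1/\beta}\le w$. For $x_1\le1-w$, let $f=g=(1+x_1)/4$. For $x_1\ge1-w$, write $z=(x_1-1+w)/w$ and set
$$
f=\frac{2-w+\varepsilon z}4,\qquad g=\frac{2-w+\varepsilon(1-|2z-1|)}4 .
$$
Both functions are $1/2$-Lipschitz with values in $[1/4,1/2]$. Under either, an interval of length $b\le1$ has mass at most $4b+w\{1\wedge(4b/\varepsilon)\}\le8b^\beta$. So Assumption 2 holds.

On the top slab, $U_f=1-w+wz$ and $U_g=1-w+w(1-|2z-1|)$. Thus $U_f-U_g\ge5w/8$ on the set $\{z\ge7/8\}$, which has mass $w/8$. With $k=\lfloor1/(2w)\rfloor\ge1/(4w)$, on this set we have
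$$
U_f^k-U_g^k\ge k(1-w)^{k-1}\,\frac{5w}8\ge\frac5{64}.
$$
Taking $\kappa=k+1$ shows that the multiscale winner distance between $f$ and $g$ is at least $5w/1024$. This is at least $\rho$ when $c$ is small.

In the first instance, give $g$ to users $1,\dots,s$ and $f$ to all others. In the second, exchange the functions of users 1 and $m$. Both instances belong to $\mathcal F(s,\rho)$, and their partitions differ because $m\ge3$.

Using $\operatorname{KL}(\operatorname{Ber}(p)\,\|\,\operatorname{Ber}(q))\le(p-q)^2/\{q(1-q)\}$, the divergence between the two data laws is at most
$$
2T_0\,w\,\frac{(\varepsilon/4)^2}{3/16}=\frac23\,T_0\,w^{(2+\beta)/\beta}\le\frac1{96}.
$$
By Pinsker's inequality, their total variation is below $1/2$. Every procedure therefore errs with probability at least $1/4$ on one of the instances. ∎

## Appendix C. Proof of Proposition 1

Let $e=f_1-f_2$, and let $X,X'$ be independent draws from $P$. The distance $D_{12,2}=\mathbb E|U_1(X)-U_2(X)|$ is at most the probability that $f_1$ and $f_2$ order $X,X'$ differently. On that event,
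$$
|f_1(X)-f_1(X')|\le2\{|e(X)|\vee|e(X')|\}.
$$
Apply a union bound, condition on $X$ or on $X'$, and use Assumption 2 and Jensen's inequality. This gives
$$
D_{12,2}\le2A\,\mathbb E(4|e(X)|)^\beta\le8A\|e\|_2^\beta. \tag{8}
$$

Partition $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil T_0^{2/(d+4)}\rceil$. Let $Z_t$ be the vector with coordinates
$$
h^{-d/2}\big(Y_{1,t}1\{X_{1,t}\in Q\}-Y_{2,t}1\{X_{2,t}\in Q\}\big).
$$
These vectors are independent, and their covariance matrices are bounded by $2I$. Their common mean $\mu$ is zero under the null and always satisfies $\|\mu\|\ge\|e\|_2-2L\sqrt d\,h$. The statistic
$$
\frac1{T_0(T_0-1)}\sum_{t\ne t'}\langle Z_t,Z_{t'}\rangle
$$
has mean $\|\mu\|^2$ and variance at most
$$
\frac{8\|\mu\|^2}{T_0}+\frac{16h^{-d}}{T_0^2}\lesssim h^2\|\mu\|^2+h^4.
$$
Reject when it exceeds $C'h^2$. By Chebyshev's inequality, the error under the null is at most $1/10$ for $C'$ large. Under the alternative, (8) makes $\|\mu\|/h$ as large as we wish when $C$ is large. Chebyshev's inequality then bounds the second error by $1/10$. ∎
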